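# A One-Inequality Proof of Consistency for Offline Domain Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline domain randomization (ODR) uses logged transitions of a real system to choose the distribution of simulators on which a policy is trained. Fickinger, Bendahi and Russell (2025) proved that the maximum-likelihood ODR estimator is weakly consistent, and strongly consistent under an extra Lipschitz assumption. Their proofs pass through two uniform laws of large numbers. We derive both theorems by taking the expectation of a single inequality. The proof is a stripped-down form of the classical root-likelihood method and uses no law of large numbers, uniform or pointwise. It needs only the hypotheses of the weak consistency theorem, and it shows that the error probability decays exponentially.

## 1 Introduction

A policy trained in simulation can fail on hardware because the physical parameters of the simulator are wrong. *Domain randomization* hedges against this by drawing the parameters at random during training. *Offline domain randomization* fits the sampling distribution to data already collected on the real system.

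Fickinger et al. (2025) showed that, as the dataset grows, the fitted Gaussian collapses onto the true parameter. Their proof identifies the maximizer of the population log-likelihood, shows that it is well separated, and transfers this to the sample through the uniform law of large numbers of Newey and McFadden (1994). For almost sure convergence they prove a second uniform law, using a Lipschitz assumption, a covering estimate and Hoeffding's inequality.

Approximating the likelihood is more than consistency requires. It is enough to show that a wrong parameter rarely fits the data as well as the true one. The square root of the likelihood ratio of a wrong parameter has mean less than one. This remains true after taking a supremum over a small ball, and means multiply across independent observations.

**Our Contributions:**

- **Weak consistency (Section 4).** We prove Theorem 1 of Fickinger et al. (2025) from first principles, under its original hypotheses and with an exponential bound. The only limit theorem used is bounded convergence.
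- **Strong consistency (Section 5).** Summing a geometric series gives their Theorem 2 without its Lipschitz assumption.
- **Relaxations (Section 6).** The same proof covers Gaussian transition noise and partial coverage, including their Theorem 3.

## 2 Related Works

**Offline domain randomization.** The likelihood objective comes from DROPO (Tiboni et al., 2023). The statistical model, the assumptions and the theorems reproved here are those of Fickinger et al. (2025).

**Wald's method.** Maximizing the density over small balls and extracting a finite cover is due to Wald (1949). Chafaï and Concordet (2007) and Chen (2016) give streamlined versions, and Redner (1981) treats non-identifiable models. These proofs apply the strong law of large numbers on each ball. That the Lipschitz assumption is unnecessary can also be deduced from this theory.

**Root-likelihood methods.** The closest argument to ours is that of Ibragimov and Has'minskii (1981, Section I.4), and we take from it the idea of bounding the expected supremum of the root likelihood ratio. They compare each ball with its center by the Cauchy–Schwarz inequality, and then balance a uniform Hellinger separation against an $L^2$ modulus of continuity. We remove all three ingredients by passing to the limit directly under the law of the data. This matters here, because their modulus can be infinite under the ODR assumptions (Appendix A). Quantitative forms of the method appear in Pfaff (1982) and Wong and Shen (1995).

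Both of our devices, the local supremum and the square root, are therefore classical. Our contribution is to combine them with fewer steps and prerequisites:

| Proof | Detecting a wrong parameter | Handling nearby parameters | Handling $N$ observations |
|---|---|---|---|
| Fickinger et al. | KL divergence | separation lemma | uniform law of large numbers |
| Wald, as in Chen | KL divergence | dominated convergence, Fatou's lemma | strong law of large numbers |
| Ibragimov–Has'minskii | uniform Hellinger separation | Cauchy–Schwarz, an assumed $L^2$ modulus | product of means |
| This paper | expanding a square | bounded convergence | product of means |

## 3 Problem Setup and the ODR Estimator

**Simulators and data.** Each parameter $\xi\in\Xi\subset\mathbb R^d$ defines a transition kernel $P_\xi(ds'\mid s,a)$ on a state space $\mathcal S$ with action space $\mathcal A$. The real system has an unknown parameter $\xi^\star$. We observe i.i.d. copies $X_1,X_2,\dots$ of a transition $X=(s,a,s')$, where $(s,a)$ has some law $\rho$ and $s'\sim P_{\xi^\star}(\cdot\mid s,a)$.

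**The estimator.** For $x=(s,a,s')$, abbreviate the transition density $p_\xi(s'\mid s,a)$ to $p_\xi(x)$. For $\phi=(\mu,\Sigma)$ in a parameter set $\Phi$, let $P_\phi=\mathcal N(\mu,\Sigma)$, where $\Sigma$ may be singular. Put

$$
q_\phi(x)=\int p_\xi(x)\,P_\phi(d\xi),\qquad L_N(\phi)=\frac1N\sum_{i=1}^N\log q_\phi(X_i).
$$

The ODR estimator $\widehat\phi_N$ is any measurable maximizer of $L_N$ over $\Phi$. Its target is $\phi^\star=(\xi^\star,0)$.

As in the original formulation, it is understood that the densities are jointly measurable, that each $P_\phi$ is carried by $\Xi$, and that $\phi^\star\in\Phi$.

## 4 Weak Consistency from a First-Moment Bound

### 4.1 Technical Assumptions

The following are Assumptions 1–4 of Fickinger et al. (2025).

**Assumption 1 (Simulator Regularity).** The kernels have densities $p_\xi$ with respect to a common $\sigma$-finite measure $\lambda$ on $\mathcal S$. These are bounded by a constant $K$, and $\xi\mapsto p_\xi(x)$ is continuous for every $x$.

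**Assumption 2 (Compactness).** $\Phi=\{(\mu,\Sigma):\mu\in\tilde\Xi,\ 0\preceq\Sigma\preceq\sigma_{\max}I\}$ for a compact set $\tilde\Xi$.

**Assumption 3 (Mixture Positivity).** For some constant $c>0$, almost surely $q_\phi(X_i)\ge c$ for all $i$ and all $\phi\in\Phi$.

**Assumption 4 (Identifiability).** The only $\phi\in\Phi$ for which $q_\phi(\cdot\mid s,a)$ and $p_{\xi^\star}(\cdot\mid s,a)$ define the same distribution for $\rho$-almost every $(s,a)$ is $\phi^\star$.

### 4.2 Notation

Let $\nu=\rho\otimes\lambda$ and $p=p_{\xi^\star}=q_{\phi^\star}$. By Tonelli's theorem, every $q_\phi$ is a probability density with respect to $\nu$, and $p$ is the density of $X$. For $\phi\in\Phi$ and $B\subset\Phi$, define

$$
r_\phi(x)=\sqrt{\frac{q_\phi(x)}{p(x)}},\qquad r_B(x)=\sup_{\psi\in B}r_\psi(x).
$$

We set both to $0$ where $p(x)=0$. Balls are open balls of the metric space $\Phi$.

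### 4.3 Main Theorem

We need one lemma, which concerns a single transition.

**Lemma 1 (Local Contraction).** *Under Assumptions 1, 3 and 4, every $\phi\in\Phi\setminus\{\phi^\star\}$ lies in a ball $B$ with $\mathbb E\,r_B(X)<1$.*

*Proof.* By Assumption 4, $q_\phi$ and $p$ differ on a set of positive $\nu$-measure. Hence

$$
\mathbb E\,r_\phi(X)=\int\sqrt{q_\phi\,p}\;d\nu=1-\frac12\int\big(\sqrt{q_\phi}-\sqrt p\,\big)^2d\nu<1. \tag{1}
$$

With $Z\sim\mathcal N(0,I)$ we have $q_{(\mu,\Sigma)}(x)=\mathbb E_Z\,p_{\mu+\Sigma^{1/2}Z}(x)$. The square root is continuous on positive semidefinite matrices, so Assumption 1 and bounded convergence show that $\psi\mapsto r_\psi(x)$ is continuous.

Let $B_n$ be the ball of radius $1/n$ around $\phi$. By continuity, $r_{B_n}$ is a supremum over a countable dense subset of $B_n$, hence measurable, and $r_{B_n}\to r_\phi$ pointwise. Since $r_{B_n}(X)\le\sqrt{K/c}$ almost surely, bounded convergence gives $\mathbb E\,r_{B_n}(X)\to\mathbb E\,r_\phi(X)<1$. ∎

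**Theorem 1 (Weak Consistency, with an Exponential Bound).** *Under Assumptions 1–4, for every $\epsilon>0$ there are $J<\infty$ and $\theta\in(0,1)$ such that every measurable maximizer $\widehat\phi_N$ satisfies*

$$
P\big(\|\widehat\phi_N-\phi^\star\|\ge\epsilon\big)\le J\theta^N\qquad\text{for all }N\ge1.
$$

*In particular, $\widehat\phi_N\to\phi^\star$ in probability.*

*Proof.* Cover the compact set $\{\phi\in\Phi:\|\phi-\phi^\star\|\ge\epsilon\}$ by finitely many balls $B_1,\dots,B_J$ from Lemma 1. Choose $\theta\in(0,1)$ with $\mathbb E\,r_{B_j}(X)\le\theta$ for every $j$.

The inequality $L_N(\widehat\phi_N)\ge L_N(\phi^\star)$ says that $\prod_{i=1}^N r_{\widehat\phi_N}(X_i)\ge1$. So if $\widehat\phi_N\in B_j$, then $\prod_{i=1}^N r_{B_j}(X_i)\ge1$. Therefore, almost surely,

$$
\boxed{\ \mathbf 1\big\{\|\widehat\phi_N-\phi^\star\|\ge\epsilon\big\}\ \le\ \sum_{j=1}^J\ \prod_{i=1}^N r_{B_j}(X_i).\ } \tag{2}
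$$

By independence, the right side has expectation at most $J\theta^N$. ∎

## 5 Strong Consistency without Lipschitz Conditions

Theorem 2 of Fickinger et al. (2025) also assumes that $\phi\mapsto\log q_\phi(x)$ is Lipschitz, uniformly in $x$. Our bound is already summable, so we can omit that assumption.

**Theorem 2 (Strong Consistency).** *Under Assumptions 1–4, every sequence of measurable maximizers satisfies $\widehat\phi_N\to\phi^\star$ almost surely.*

*Proof.* Summing Theorem 1 over $N$ gives

$$
\mathbb E\,\#\big\{N\ge1:\|\widehat\phi_N-\phi^\star\|\ge\epsilon\big\}\le\frac{J\theta}{1-\theta}<\infty.
$$

Almost surely, this set of indices is therefore finite for each of $\epsilon=1,\frac12,\frac13,\dots$ ∎

## 6 Assumptions: Uses and Relaxations

The proofs of Theorems 1 and 2 are complete. We now record what the argument gives under weaker hypotheses.

### 6.1 The Mixture Positivity Assumption

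Assumption 3 served only to dominate $r_{B_n}(X)$ in Lemma 1. Since $r_B(X)\le\sqrt{K/p(X)}$, dominated convergence gives the same conclusion whenever

$$
\mathbb E\,p(X)^{-1/2}=\int\sqrt p\;d\nu<\infty. \tag{3}
$$

This condition involves only the real system. Unlike Assumption 3, it allows Gaussian noise. If the true kernel is $\mathcal N(f(s,a),C)$ on $\mathbb R^k$, with $C\succ0$ and $\lambda$ the Lebesgue measure, then the integral in (3) equals $(8\pi)^{k/4}(\det C)^{1/4}$.

### 6.2 The Identifiability Assumption

Without Assumption 4, the target is the identified set

$$
\mathcal Q^\star=\{\phi\in\Phi:q_\phi=p\ \ \nu\text{-a.e.}\},
$$

which contains $\phi^\star$. Theorem 3 of Fickinger et al. (2025) gives convergence in probability to this set. The following statement contains it.

**Theorem 3 (Partial Coverage).** *Under Assumptions 1 and 2 and condition (3), for every $\epsilon>0$ there are $J<\infty$ and $\theta\in(0,1)$ with $P(\operatorname{dist}(\widehat\phi_N,\mathcal Q^\star)\ge\epsilon)\le J\theta^N$ for all $N\ge1$. Moreover, $\operatorname{dist}(\widehat\phi_N,\mathcal Q^\star)\to0$ almost surely.*

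*Proof.* Inequality (1) holds for every $\phi\notin\mathcal Q^\star$. By Section 6.1, so does the conclusion of Lemma 1. The set $\{\phi\in\Phi:\operatorname{dist}(\phi,\mathcal Q^\star)\ge\epsilon\}$ is compact and disjoint from $\mathcal Q^\star$. Cover this set in the proof of Theorem 1, and then sum over $N$ as in Theorem 2. ∎

### 6.3 The i.i.d. Assumption

Fickinger et al. (2025) also extend weak consistency to stationary ergodic data, and to models satisfying the tail condition

$$
P\Big(\inf_\phi q_\phi(X)\le e^{-t}\Big)\le t^{-2}\qquad\text{for all large }t. \tag{4}
$$

Inequality (2) does not use independence, and it yields both extensions with almost sure convergence. Here we do need the ergodic theorem. The argument becomes Wald's, and we claim no simplification of it.

**Lemma 2 (Ergodic Data and Logarithmic Tails).** *Let $(X_i)$ be stationary and ergodic, with each $X_i$ distributed as $X$. Suppose that Assumptions 1 and 2 hold and that $\mathbb E\log(K/p(X))<\infty$, which follows from (4). Then $\operatorname{dist}(\widehat\phi_N,\mathcal Q^\star)\to0$ almost surely.*

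The proof is in Appendix B.

## 7 Conclusion

Weak and strong consistency of ODR both follow from inequality (2). Identifiability puts the mean of the root likelihood ratio below one, and regularity and positivity keep it there on a small ball. Compactness leaves finitely many balls, and independence raises each mean to the power $N$. The constants $J$ and $\theta$ come from compactness and are not explicit. Since (1) compares each parameter with the true density, the argument applies to well-specified simulator families, as do the theorems it reproves.

## A An ODR Model with Infinite $L^2$ Modulus

In our notation, the argument of Ibragimov and Has'minskii assumes that

$$
\omega_\phi(\delta)^2=\int\sup_{\|\psi-\phi\|\le\delta}\big(\sqrt{q_\psi}-\sqrt{q_\phi}\,\big)^2d\nu\longrightarrow0\qquad\text{as }\delta\to0.
$$

We show that Assumptions 1–4 do not imply this.

Take $\mathcal S=\{0,1,2,\dots\}$ with counting measure, $\Xi=\mathbb R$, $\tilde\Xi=[0,1]$ and $\xi^\star=0$. Put $m=\min(|\xi|,\frac12)$ and $t=\min(|\xi-1|,\frac12)$. Regardless of $(s,a)$, let the next state have probabilities

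$$
p_\xi(0)=1-m,\qquad p_\xi(1)=m(1-t),\qquad p_\xi(k)=m\,\big(t-|kt-1|\big)_+\quad(k\ge2).
$$

For $t=0$ these clearly sum to one. For $t>0$ they do so because $\sum_{k\ge2}(1-|k-u|)_+=1$ for $u=1/t\ge2$.

The probabilities are continuous in $\xi$, so Assumption 1 holds with $K=1$, and Assumption 2 holds by construction. Every observed next state is $0$, so Assumption 3 holds with $c=\frac12$. Finally, $q_\phi(0)=1$ forces $P_\phi=\delta_0$, which gives Assumption 4.

Now let $\phi=(1,0)$ and $\psi_k=(1-1/k,0)$ for $k\ge2$. Then $q_\phi(k)=0$ and $q_{\psi_k}(k)=1/(2k)$. For every $\delta>0$, it follows that

$$
\omega_\phi(\delta)^2\ \ge\sum_{k\ge\max(2,\,1/\delta)}\frac1{2k}=\infty.
$$

## B Omitted Proof in Section 6

*Proof of Lemma 2.* Since $p\ge\inf_\phi q_\phi$, condition (4) gives $P(\log(1/p(X))\ge t)\le t^{-2}$ for large $t$. This tail is integrable, so (4) implies the stated moment condition.

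Under that condition, $G=\frac12\log(K/p(X))$ is integrable, and $\log r_B(X)\le G$ for every ball $B$. Fix $\phi\notin\mathcal Q^\star$ and let $B_n$ be the ball of radius $1/n$ around it. As in Lemma 1, $r_{B_n}$ decreases to $r_\phi$. Monotone convergence applied to $G-\log r_{B_n}(X)$, followed by $\log u\le u-1$ and (1), gives

$$
\lim_{n\to\infty}\mathbb E\log r_{B_n}(X)=\mathbb E\log r_\phi(X)\le\mathbb E\,r_\phi(X)-1<0.
$$

Hence the compact set $\{\phi\in\Phi:\operatorname{dist}(\phi,\mathcal Q^\star)\ge\epsilon\}$ is covered by finitely many balls $B$ with $\mathbb E\log r_B(X)\in[-\infty,0)$.

Birkhoff's ergodic theorem states that $\frac1N\sum_{i\le N}f(X_i)\to\mathbb Ef(X)$ almost surely for integrable $f$. By truncation from below, the same holds when only the positive part of $f$ is integrable. Taking $f=\log r_B$ shows that $\prod_{i\le N}r_B(X_i)\to0$ almost surely for each ball of the cover.

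By the argument for (2), the sum of these finitely many products bounds the indicator of $\{\operatorname{dist}(\widehat\phi_N,\mathcal Q^\star)\ge\epsilon\}$. That indicator therefore vanishes for all large $N$, almost surely. Applying this to $\epsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎
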